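# Convergence Theorems of the Factorized Distribution Algorithm with Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Mühlenbein (2009) asserts that the Factorized Distribution Algorithm (FDA) follows the Boltzmann distribution with a polynomial sample size, provided that the running intersection property holds and selection keeps a quarter of the points. This theorem cannot be proven at full strength, because it is false. We give a quadratic function which meets all its assumptions and for which the error tends to its largest possible value. We then prove two corrected versions. The first assumes independent selected points, as the original proof does implicitly, and has a short proof with the printed constants. The second concerns the actual algorithm. It gives the original conclusion if no annealing step is too large and no configuration of a sub-function becomes rare. Neither condition can be dropped.

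**Keywords**

Factorized Distribution Algorithm, Boltzmann selection, running intersection property, sample complexity, genetic drift

## 1 Introduction

The *Factorized Distribution Algorithm* of Mühlenbein et al. (1999) optimizes a function by repeatedly sampling a graphical model, selecting good points and refitting the model. With infinite samples and an exact factorization, its models are Boltzmann distributions. Theorem 10 of Mühlenbein (2009) claims a version of this fact for finite samples. Our numbering refers to that manuscript. The abstract of the later book version (Mühlenbein, 2012) does not mention the claim.

Two problems have to be separated. The first is to fit a model to independent points. It was studied by Dasgupta (1997), Abbeel et al. (2006) and Bhattacharyya et al. (2020). The simplest proof of a bound of optimal order known to us is due to Leland and Choi (2026). They split the reverse Kullback-Leibler divergence over the nodes of the model and apply a moment generating function theorem of Agrawal (2020) at each node. We keep their decomposition but do not need Agrawal's theorem. One integral of the Chernoff bound is enough, even for Mühlenbein's constants. That elementary estimate is noted in Agrawal's Remark 3, so our contribution here is only the shortening.

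The second problem is that FDA samples from its own previous estimate, and selection can amplify old errors. Shapiro (2002) studied harmful sampling noise in a univariate algorithm, and Doerr and Zheng (2020) bounded genetic drift by martingales. We also use martingales. From sequential Monte Carlo we borrow unnormalized empirical measures (Del Moral, 2004), and induction over good events under a bounded density ratio (Marion et al., 2018). Lower bounds on local probabilities are assumed by Abbeel et al. (2006) and by Mathews and Schmidler (2022). We know of no earlier source for the counterexample or for theorem 3.

Section 2 defines the algorithm. Section 3 states the original claim, refutes it and gives the two corrections. The proof of the second correction is in the appendix.

## 2 The Factorized Distribution Algorithm

All measures are on $\{0,1\}^n$. We write $\mu(\varphi)=\sum_x\mu(x)\varphi(x)$, $|p-q|_1=\sum_x|p(x)-q(x)|$ and $D(q\|p)=\sum_xq(x)\ln(q(x)/p(x))$.

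Besides the inequalities of Markov and Jensen we use two standard results. The first is Pinsker's inequality $|p-q|_1^2\le2D(q\|p)$. The second is the Chernoff bound (Hoeffding, 1963). If $\hat\theta$ is the frequency of heads in $s$ independent tosses of a coin with bias $\theta$, then

$$\Pr\big(sD(\hat\theta\|\theta)>z\big)\le2e^{-z},\qquad \Pr\big(|\hat\theta-\theta|>a\big)\le2e^{-2sa^2}.\tag{1}$$

**Definition 1** *Let $f(x)=\sum_{j=1}^mf_j(x_{S_j})$, where the sets $S_j$ cover $\{1,\dots,n\}$ and $|S_j|\le k$. Put*

$$D_j=S_1\cup\dots\cup S_j,\qquad B_j=S_j\setminus D_{j-1},\qquad C_j=S_j\cap D_{j-1},$$

*with $D_0=\emptyset$ and all $B_j\ne\emptyset$. The* running intersection property (RIP) *holds if for each $j\ge2$ there is an $i<j$ with $C_j\subseteq S_i$.*

The RIP is assumed throughout. For an index set $S$ let $S[x]=\{y:y_S=x_S\}$. We call the sets $S_j[x]$ *cells*.

**Definition 2** *The distribution* fitted *to a nonzero measure $\nu$ is*

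$$F(\nu)(x)=\prod_{j=1}^m\frac{\nu(S_j[x])}{\nu(C_j[x])},$$

*where a factor $0/0$ is read as $2^{-|B_j|}$. To fit a sample is to fit its empirical measure.*

Multiplying $\nu$ by a positive constant does not change $F(\nu)$. The next lemma is the factorization theorem of Mühlenbein et al. (1999).

**Lemma 1** *Let $r(x)=\prod_j\psi_j(x_{S_j})$ be a positive distribution. Then $r(x_{B_j}|x_{D_{j-1}})=r(x_{B_j}|x_{C_j})$ for all $j$. Hence $F(r)=r$.*

**Proof:** The variables of $B_m$ occur only in $\psi_m$, which gives the claim for $j=m$. Summing them out leaves a function of $x_{C_m}$. By the RIP it can be absorbed into an earlier factor. Now use induction on $m$. ⋄

Fix a schedule $\Delta\beta_1,\dots,\Delta\beta_g>0$ and let $\beta_t=\Delta\beta_1+\dots+\Delta\beta_t$. The Boltzmann distributions are $p_t\propto e^{\beta_tf}$, with $p_0$ uniform.

**FDA**

- **STEP 0:** Let $\hat p_0=p_0$. Perform the following steps for $t=1,\dots,g$.
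- **STEP 1:** Draw $N$ independent points from $\hat p_{t-1}$ by probabilistic logic sampling.
- **STEP 2:** Select $N$ of them, independently and with replacement, with probabilities proportional to $e^{\Delta\beta_tf}$.
- **STEP 3:** Let $\hat p_t$ be the distribution fitted to the selected points.

As in the original proof, no elitist point is added.

## 3 Convergence of FDA with Finite Samples

**Claim (Mühlenbein, 2009, theorem 10)** *Let $0<\epsilon,\delta<1$ and $N\ll2^n$. Suppose that at least $N/4$ different points are selected in every generation. Then*

$$|p_g-\hat p_g|_1^2\le g\epsilon\tag{2}$$

*with probability at least $1-\delta$, provided that*

$$N\ge\frac{8\ln2}{\epsilon}\,m\Big(2^k\ln2+\ln\frac{mg}{\delta}\Big).\tag{3}$$

### 3.1 A counterexample

Let $m=n-1$ and $S_j=\{j,n\}$. Then $k=2$ and the RIP holds. Consider

$$f(x)=\sum_{j=1}^mx_n\Big(\frac1m-n(1-x_j)\Big).\tag{4}$$

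This function is $0$ on the plateau $H=\{x:x_n=0\}$. It is $1$ at $x_{opt}=(1,\dots,1)$ and at most $1-n$ elsewhere.

**Theorem 1** *Run FDA on (4) with $n^3\le N\le2^{n/4}$ and any schedule with $g\le2n$, $\Delta\beta_1\ge\ln2$ and $\beta_g\ge2n\ln2$. Then $p_g(x_{opt})\ge1-2^{-n}$. But with probability tending to $1$ as $n\to\infty$, every generation selects at least $N/4$ different points and $\hat p_g(x_{opt})=0$.*

**Proof:** At $\beta_g$ the optimum has weight at least $4^n$ and every other point has weight at most $1$. This gives the first assertion.

*The optimum is lost.* With probability $1-o(1)$ the first sample misses $x_{opt}$ and has at least $0.4N$ points in $H$. These have selection weight $1$, and the others have weight at most $2^{1-n}$. So the probability that any point outside $H$ is selected is at most $3N2^{-n}$. Condition on the first sample being as described and on all selected points lying in $H$. Then $\hat p_t(H)=1$ for every $t\ge1$.

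*Diversity is kept.* Since $f$ is constant on $H$, the conditioning leaves the first sample's points in $H$ independent and uniform. In every generation selection is uniform among the sampled points in $H$.

For $j<n$ follow the frequency of $x_j=1$ among the points in $H$. It starts from $1/2$ and passes through at most $4n$ sampling and selection steps. Each step averages at least $0.4N$ independent bits whose mean is the previous frequency. By (1), it moves the frequency by more than $1/(16n)$ with probability at most $2e^{-n/320}$. So with probability $1-o(1)$ all frequencies stay in $[1/4,3/4]$.

On $H$ the fitted model is a product distribution. With frequencies in this range, two sampled points coincide with probability at most $(5/8)^m$. Since $2nN^2(5/8)^m\to0$, with probability $1-o(1)$ no sample in STEP 1 contains a repeated point.

Given such a sample, each selection yields a new point with probability at least $1-0.25/0.4=3/8$, until $N/4$ different points have been chosen. By comparison with a binomial variable, a generation fails to reach $N/4$ with probability at most $2e^{-N/32}$. A union bound over the generations finishes the proof. ⋄

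Take $\epsilon=1/(2g)$, $\delta=1/2$ and $N=n^3$. The right side of (3) is $O(n^2\ln n)$, so for large $n$ the claim promises a squared error of at most $1/2$. In fact the squared error tends to $4$ in probability. This remains true conditionally on the $N/4$ assumption, whose probability tends to $1$. The schedule $\Delta\beta_t=\ln2$ with $g=2n$ also refutes corollary 2 of Mühlenbein (2009).

The usual safeguards do not rescue the claim. An elitist point would lie in $H$. Bounded pseudo-counts would give $\hat p_1(x_n=1)=O(1/N)$, so the case $g=1$ would still be a counterexample.

**Remark:** The original proof has three gaps.

1. Its lemma 1 bounds $D(p\|\hat p)$. For one bit with $p(1)=N^{-2}$, this divergence is infinite with probability at least $1-1/N$.
2. Its lemma 3 treats different selected points as independent draws from the next Boltzmann distribution. Theorem 1 with $g=1$ shows that they are not.
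3. Its last step adds the squared errors of the generations and ignores the effect of selection on old errors.

### 3.2 Sample complexity for independent selected points

If independence is made an assumption, the claim has a short proof.

**Theorem 2** *Let $0<\epsilon,\delta<1$ and let $N\le2^n$ fulfill (3). Suppose that $\hat p_g$ is fitted to $M$ independent points from $p_g$, where $gM\ge N$. Then (2) holds with probability at least $1-\delta$.*

**Proof:** Write $p=p_g$ and $\hat p=\hat p_g$, and generate the whole sample one variable at a time. By lemma 1, a variable of $B_j$ is set by tossing a coin which is chosen by the values of the earlier variables of $S_j$. There are fewer than $m2^k$ coins. Coin $c$ has bias $\theta_c$ and is tossed $M_c$ times, where $M_c$ is determined by the tosses of earlier coins. Let $\hat\theta_c$ be its observed frequency and $Z_c=M_cD(\hat\theta_c\|\theta_c)$, with $Z_c=0$ if $M_c=0$.

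On each $S_j$ the marginal of $\hat p$ is that of the sample. Indeed, this holds on $C_j$ by the RIP and induction, and the $j$-th factor extends it to $S_j$. Thus $\hat p$ uses coin $c$ with probability $M_c/M$. Expanding the logarithm gives $MD(\hat p\|p)=\sum_cZ_c$. By (1),

$$E\big(e^{Z_c/3}\mid\text{earlier coins}\big)\le\int_0^\infty\min(1,2u^{-3})\,du=\tfrac32\,2^{1/3}<e^{0.64}.$$

Hence $E\exp(\sum_cZ_c/3)\le\exp(0.64\,m2^k)$. By the inequalities of Pinsker and Markov, with probability at least $1-\delta$,

$$M|p-\hat p|_1^2\le2\sum_cZ_c\le3.84\,m2^k+6\ln\frac1\delta.\tag{5}$$

We have $m\ge2$, since otherwise (3) gives $N>2^k\ge2^n$. Also $8(\ln2)^2>3.84$. So by (3) the right side of (5) is at most $\epsilon N\le g\epsilon M$. ⋄

Theorem 2 covers $M=N$ for every $g$. It covers the count $M=N/4$ of the original proof for $g\ge4$. For that count and $g\le3$ we lose a factor $4/g$ in the sample size. The bound (5) is of smaller order than (3) requires, since it replaces $m\ln(mg/\delta)$ by $\ln(1/\delta)$.

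### 3.3 Sample complexity for FDA

We return to the algorithm of section 2, with no independence assumption. The following conditions concern only the true Boltzmann distributions. They replace the $N/4$ assumption.

**Theorem 3** *Let $0<\epsilon,\delta<1$ and $\gamma>0$. Suppose that for $t=1,\dots,g$*

$$p_t(x)\le Wp_{t-1}(x)\quad\text{for every point }x,\tag{6}$$

$$p_t(A)\ge\gamma\quad\text{for every cell }A.\tag{7}$$

*Then FDA fulfills (2) with probability at least $1-\delta$, provided that*

$$N\ge\frac{2^{12}W}{\gamma\epsilon}\,m\ln\frac{6mg}{\gamma\delta}.\tag{8}$$

The proof is given in appendix A. For fixed $W$ and $\gamma$, the bound has the same order in $m,g,\epsilon,\delta$ as (3). Two examples show that neither condition suffices alone, even together with the $N/4$ assumption.

**Example 1:** Take the function (4) with $\Delta\beta_t=\ln2$ and $g=2n$. Its partition function at $\beta$ lies between $2^m+e^\beta$ and $2^{m+1}+e^\beta$, and $e^{\Delta\beta_tf}\le2$. So (6) holds with $W=4$. Yet FDA fails, by theorem 1.

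**Example 2:** With the same sets $S_j$ take $g=1$, $\beta_1=1$, $N=n^3$ and

$$f(x)=\sum_{j=1}^mx_n(x_j\ln3-\ln2).$$

Then $p_1(H)=1/2$ and (7) holds with $\gamma=1/8$. By (1), with probability $1-o(1)$ every sampled point has $\sum_{j\le m}x_j\le0.6m$. The sampled points outside $H$ then have weight at most $(3^{0.6}/2)^m<e^{-0.03m}$. As in theorem 1, with probability $1-o(1)$ at least $N/4$ different points are selected and all selected points lie in $H$. In that case $|p_1-\hat p_1|_1\ge1$.

The number of generations can be eliminated by a suitable schedule, which depends on $f$.

**Corollary 1** *Let the set of optima have Boltzmann probability $1/2$ at $\beta^*>0$. Let every cell have Boltzmann probability at least $\gamma$ for $0\le\beta\le\beta^*$. Then there are a schedule with $g\le n$ and a sample size*

$$N\in O\Big(\frac{nm}{\gamma}\ln\frac{nm}{\gamma\delta}\Big)$$

*for which $\hat p_g$ gives the optima mass at least $1/4$, with probability at least $1-\delta$.*

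**Proof:** Double the Boltzmann probability of the optima in each step, and shorten the last step so that it ends at $\beta^*$. This takes at most $n$ steps. The ratio $p_t/p_{t-1}$ is largest at the optima, so (6) holds with $W=2$. Apply theorem 3 with $\epsilon=1/(4g)$. ⋄

Here $\gamma$ may depend on $n$. For $f=\sum_ix_i$ it is of order $1/n$, and the corollary gives $O(n^3\ln n)$ for fixed $\delta$.

## 4 Conclusion and Outlook

The RIP makes each Boltzmann distribution easy to estimate from independent points. It does not ensure that FDA can pass from one Boltzmann distribution to the next. A configuration which is needed later may die out while the population remains diverse.

Theorems 2 and 3 therefore need assumptions which the original claim does not make, and they do not restore the general bound $O(nm\ln nm)$ for finding the optimum. Condition (7) also excludes cells which become rare and stay rare. We leave open whether such cells can be allowed. Schedules computed from the current population are not treated here.

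## A Proof of theorem 3

Exact selection multiplies the model and the true distribution by the same function, so it changes their log-ratio only by a constant. Errors therefore add up on the logarithmic scale. We show that their linear part is small, starting with a bound for one generation.

**Lemma 2** *Let $q,r$ be positive distributions with $w=r/q\le V$. Draw $X^1,\dots,X^N$ independently from $q$. Select $Y^1,\dots,Y^N$ from them independently, with probabilities proportional to $w$. Put*

$$\bar w=\frac1N\sum_iw(X^i),\qquad\nu(\varphi)=\frac{\bar w}{N}\sum_i\varphi(Y^i).$$

*If $|\varphi|\le N/(2V)$, then $Ee^{\nu(\varphi)-r(\varphi)}\le\exp\big(4Vr(\varphi^2)/N\big)$.*

**Proof:** Let $u=\varphi/N$ and $v=w(u+Vu^2)$. Then $|\bar wu|\le1/2$ and $|v|\le\frac32w|u|\le\frac34$. We use $e^z\le1+z+z^2$ for $|z|\le1$ twice. First,

$$E\big(e^{\nu(\varphi)}\mid X\big)=\Big(\sum_i\frac{w(X^i)}{N\bar w}e^{\bar wu(X^i)}\Big)^N\le\Big(1+\frac1N\sum_iv(X^i)\Big)^N\le\prod_ie^{v(X^i)}.$$

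So $Ee^{\nu(\varphi)}\le q(e^v)^N$. Second,

$$q(e^v)\le1+r(u)+Vr(u^2)+\tfrac94Vr(u^2)\le\exp\big(r(u)+4Vr(u^2)\big).\qquad\diamond$$

**Proof of theorem 3:** We may assume $g\epsilon\le4$, since otherwise (2) is trivial. Put

$$\kappa=\frac{16W}{\gamma N},\qquad\ell=\ln\frac{6mg}{\gamma\delta},\qquad\sigma=\sqrt{\kappa mg\ell}.$$

By (8), $\sigma\le\sqrt{g\epsilon}/16\le1/8$. By (7), there are at most $m/\gamma$ cells.

Let $r_t$ be the distribution proportional to $\hat p_{t-1}e^{\Delta\beta_tf}$. Call generation $t$ *regular* if $\hat p_{t-1}>0$, $r_t\le2W\hat p_{t-1}$, and $r_t(A)\ge\gamma/2$ for all cells $A$. This is decided before generation $t$ is sampled.

In a regular generation lemma 1 applies to $r_t$. Lemma 2 applies with $q=\hat p_{t-1}$, $r=r_t$ and $V=2W$, and its measure $\nu_t$ satisfies $\hat p_t=F(\nu_t)$. Put $\xi_t(A)=\nu_t(A)/r_t(A)-1$ in regular generations and $\xi_t=0$ in the others. Define

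$$U_t(x)=\sum_{s=1}^t\sum_{j=1}^m\big(\xi_s(S_j[x])-\xi_s(C_j[x])\big).$$

*Step 1: exponential moments.* Fix $x$ and condition on the past of a regular generation $t$. Then $U_t(x)-U_{t-1}(x)=\nu_t(\varphi)-r_t(\varphi)$, where

$$\varphi=\sum_{j=1}^m\left(\frac{1_{S_j[x]}}{r_t(S_j[x])}-\frac{1_{C_j[x]}}{r_t(C_j[x])}\right).$$

The $j$-th summand depends only on the variables in $D_j$. By lemma 1 it has mean zero under $r_t$, given the variables in $D_{j-1}$. So the summands are orthogonal. Each is bounded by $2/\gamma$ in absolute value and has second moment $1/r_t(S_j[x])-1/r_t(C_j[x])\le2/\gamma$. Hence $|\varphi|\le2m/\gamma$ and $r_t(\varphi^2)\le2m/\gamma$.

Apply lemma 2 to $\lambda\varphi$, one generation after another. Irregular generations contribute a factor $1$. For $t\le g$ we obtain

$$Ee^{\lambda U_t(x)}\le e^{\kappa mg\lambda^2}\qquad\text{if }\kappa m|\lambda|\le2.\tag{9}$$

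For a cell $A$, lemma 2 applied to $\lambda1_A/r_t(A)$ likewise gives

$$Ee^{\lambda\xi_t(A)}\le e^{\kappa\lambda^2}\qquad\text{if }\kappa|\lambda|\le2.\tag{10}$$

*Step 2: the good event.* Let $\mathcal P_t$ consist of $p_t$ and, if $t<g$, of the distributions $p_{t+1}(\cdot|A)$ for all cells $A$. These distributions are not random. We require

$$|\xi_t(A)|\le2\sqrt{\kappa\ell},\qquad\mu\big(e^{|U_t|}\big)\le e^{2\sigma}\tag{11}$$

for all $1\le t\le g$, all cells $A$ and all $\mu\in\mathcal P_t$.

By (10) with $\lambda=\pm\sqrt{\ell/\kappa}$ and Markov's inequality, each condition of the first kind fails with probability at most $2e^{-\ell}$.

For the second kind take $\lambda=\ell/\sigma\ge1$, so that $\kappa m\lambda=\sigma/g\le2$. Averaging (9) over $\mu$ gives $E\mu(e^{\lambda|U_t|})\le2e^\ell$. Hence $\mu(e^{\lambda|U_t|})\le e^{2\ell}$, except with probability at most $2e^{-\ell}$. Jensen's inequality then gives $\mu(e^{|U_t|})\le e^{2\ell/\lambda}=e^{2\sigma}$.

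There are at most $3mg/\gamma$ conditions, so all of them hold with probability at least $1-\delta$. We assume from now on that they do.

*Step 3: all generations are regular.* Generation 1 is regular because $\hat p_0=p_0$ and $r_1=p_1$. Suppose that generations $1,\dots,t$ are regular. Each $\xi_s(C_j[x])$ is a weighted average of values of $\xi_s$ on cells, so it is also bounded in absolute value by $2\sqrt{\kappa\ell}\le1/4$. Since $\hat p_s=F(\nu_s)$ and $r_s=F(r_s)$,

$$L_t(x):=\sum_{s=1}^t\ln\frac{\hat p_s(x)}{r_s(x)}=\sum_{s=1}^t\sum_{j=1}^m\ln\frac{1+\xi_s(S_j[x])}{1+\xi_s(C_j[x])}.$$

For $|z|\le1/2$ we have $z-z^2\le\ln(1+z)\le z$. Therefore $|L_t-U_t|\le4\kappa\ell mg=4\sigma^2\le\sigma/2$. With $\eta=5\sigma/2$, (11) gives for $\mu\in\mathcal P_t$

$$\mu\big(e^{|L_t|}\big)\le e^\eta,\qquad\text{and hence}\qquad e^{-\eta}\le\mu\big(e^{L_t}\big)\le e^\eta.\tag{12}$$

The lower bound uses $\mu(e^{L_t})\mu(e^{-L_t})\ge1$. If $t<g$, averaging over the cells of $S_1$ shows that (12) also holds for $\mu=p_{t+1}$.

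From $\hat p_s=r_se^{L_s-L_{s-1}}$ and $r_s\propto\hat p_{s-1}e^{\Delta\beta_sf}$ we get

$$\hat p_t=\frac{p_te^{L_t}}{p_t(e^{L_t})},\qquad r_{t+1}=\frac{p_{t+1}e^{L_t}}{p_{t+1}(e^{L_t})}\quad(t<g).\tag{13}$$

By (6), (7) and (12), it follows that $r_{t+1}\le e^{2\eta}W\hat p_t$ and $r_{t+1}(A)\ge e^{-2\eta}\gamma$ for every cell $A$. Since $e^{2\eta}\le e^{5/8}<2$, generation $t+1$ is regular.

Thus (12) and the first identity of (13) hold for $t=g$. Comparing both $p_g$ and $\hat p_g$ with $p_ge^{L_g}$ gives

$$|p_g-\hat p_g|_1\le p_g\big(|e^{L_g}-1|\big)+\big|p_g(e^{L_g})-1\big|\le2(e^\eta-1)\le10\sigma\le\sqrt{g\epsilon}.\qquad\diamond$$
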